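\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\lev}{\mathrm{lev}_F(\bar x)}

\title{\bf\large Sharp global recovery bounds for $\ell_{p,q}$ regularization:\\ best constants and the exact order for each signal}
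\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
In this paper, we determine how large the recovery error of the $\ell_{p,q}$ regularization problem can be under the group restricted eigenvalue condition. Hu, Li, Meng, Qin and Yang bounded the squared error by a multiple of $\lambda^{\frac{2}{2-q}}$ times a power of the group sparsity. We strengthen their theorem in three respects. First, we find the best possible bound of this form, constant included, both for the level set and for global minima. Second, we replace the group sparsity by an explicit smaller quantity built from the group norms of the signal, and we prove a matching lower bound. For every signal with at least one group above the threshold, this gives the worst-case error up to a factor depending only on $q$. For well-conditioned matrices we obtain the order of the error of each individual instance. Third, we extend the upper bound to noisy data and to signals that are not sparse. The eigenvalue condition is then needed only at an effective sparsity level.

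\medskip
\noindent{\bf Key words}\quad Group sparse optimization, $\ell_{p,q}$ regularization, recovery bound, restricted eigenvalue condition, best constant, lower bound.

\section{Introduction}
Group sparse optimization seeks to recover a signal $\bar x\in\R^n$ from the data
\[
b=A\bar x+e,
\]
where $A\in\R^{m\times n}$ is given and $e$ is noise. The coordinates are partitioned into groups $\mathcal G_1,\dots,\mathcal G_r$, and only a few groups of $\bar x$ are expected to be significant. A standard approach is the $\ell_{p,q}$ regularization problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ F(x):=\|Ax-b\|_2^2+\lambda\|x\|_{p,q}^q,\qquad \|x\|_{p,q}^q:=\sum_{i=1}^r\|x_{\mathcal G_i}\|_p^q,
\end{equation}
with $\lambda>0$ and $0<q\le1\le p\le2$. It contains the Lasso, the group Lasso \cite{YL}, the group bridge \cite{HMXZ} and the nonconvex $\ell_q$ regularization problem.

\subsection{Global recovery bound}
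For the Lasso and an $s$-sparse signal, the restricted eigenvalue condition gives a squared error of order $\lambda^2s$; see \cite{BRT,GB}. Hu, Li, Meng, Qin and Yang \cite{Hu} carried this theory over to \eqref{P} by means of a group restricted eigenvalue condition (GREC), recalled in Definition \ref{def-GREC}. Suppose that $e=0$, that $\bar x$ has $S$ nonzero groups, and that the GREC of order $S$ holds with modulus $\phi$. Put $\rho:=(\lambda/\phi^2)^{1/(2-q)}$. Their global recovery bound \cite[Theorem 2.1]{Hu} reads
\begin{equation}\label{Hu}
\|x-\bar x\|_2^2\le 2S^{\alpha}\rho^2\qquad\text{for all }x\in\lev:=\{x:F(x)\le F(\bar x)\}.
\end{equation}
Here $\alpha=\frac{q-2}{q}+\frac{4(1-2^{-K})}{q(2-q)}$, where $K$ is the least integer with $2^{K-1}q\ge1$. Thus $\alpha=1$ if $1/q$ is a power of two, and $\alpha>1$ otherwise.

For groups of size one, Li et al.\ \cite{Li} obtained the order $\lambda^{2/(2-q)}S$ for all $q$, and they allowed Gaussian noise by enlarging the cone in the GREC. Feng, Yan and Wu \cite{FYW} gave bounds for $p=2$ under a group restricted isometry property. Recent work treats the $\ell_{1\text{-}2}$ penalty \cite{HWY} and a square-root loss \cite{XY} along similar lines. Global minima for general concave penalties were studied by Zhang and Zhang \cite{ZZ}.

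\subsection{Bounds that depend on the signal}
The bound \eqref{Hu} sees $\bar x$ only through $S$, although large groups are known to cause less error. For $p=1$ and $A$ of full column rank, Huang et al.\ \cite{HMXZ} controlled the bias through the quantities $\lambda^2\|\bar x_{\mathcal G_i}\|_1^{2q-2}$. For a fixed sparse signal and groups of size one, Grasmair \cite{Gr} and Bredies and Lorenz \cite{BL} proved asymptotic rates that are linear in the noise level when $\lambda$ is proportional to it. In \cite[Theorem 2.2]{Hu}, a bound of order $\lambda^2$ is proved along one path of local minima, for sufficiently small $\lambda$ and provided that the nonzero groups have no zero entries. Feng and Zhang \cite{FZ} obtained bounds for partially strong signals under a restricted eigenvalue condition. Their penalties have bounded slope, which excludes $q<1$.

\subsection{The aim of the paper}
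We ask for the largest error that the GREC permits when $\bar x$ and $\lambda$ are given. Since matrices are usually normalized, we also allow a bound $L\le\infty$ on the norms of the column blocks of $A$. The case $L=\infty$ is the setting of \cite{Hu}. We are not aware of an earlier answer to this question, or of an earlier determination of the constant in \eqref{Hu}.

The main difficulty lies in the small groups. Setting them to zero saves penalty, and a minimum may spend the saving on an error in a different group. We bound the saving by a random rounding of the signal, and we construct matrices for which a fixed fraction of it is really spent.

\subsection{Main contributions}
Write $a_i:=\|\bar x_{\mathcal G_i}\|_p$, $\mu:=\lambda/\phi^2$ and $\tau:=(\lambda/L^2)^{1/(2-q)}$. Errors are measured in $\|\cdot\|_{p,2}$, which dominates $\|\cdot\|_2$.
\begin{enumerate}[(i)]
\item Under the hypotheses of \eqref{Hu}, the squared error is at most $S\rho^2$ on $\lev$. At a global minimum it is at most $c_qS\rho^2$, where
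\begin{equation}\label{cq}
c_q:=\Big(1-\frac q2\Big)^2(1-q)^{-\frac{2(1-q)}{2-q}}<1,\qquad c_1:=\frac14 .
\end{equation}
Both bounds are attained (Theorem \ref{thm-const} and Example \ref{ex-orth}).

\item Our main result concerns the quantity
\[
E_L:=\mu^2\sum_{a_i\ge\rho}a_i^{2q-2}+\min\Big\{\mu\sum_{0<a_i<\rho}a_i\max\{a_i,\tau\}^{q-1},\ \frac{L^2}{\phi^2}\Big(\sum_{a_i<\rho}a_i\Big)^2\Big\},
\]
which never exceeds $S\rho^2$ and can be smaller by an arbitrary factor. The global minima $x^*$ satisfy
\begin{equation}\label{main}
\frac{q^2}{300}\,E_L\ \le\ \sup_{A}\,\sup_{x^*}\|x^*-\bar x\|_{p,2}^2\ \le\ 4E_L ,
\end{equation}
where $A$ ranges over the matrices, with any number of rows, that have GREC modulus $\phi$ and block bound $L$ (Theorems \ref{thm-upper} and \ref{thm-lower}). The upper bound needs no further assumption. The lower bound holds whenever $\max_ia_i\ge\rho$: for $p=2$ if $L\ge\sqrt2\phi$, and for every $p$ if $L=\infty$.

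\item If $A$ is also well conditioned on the support of $\bar x$, then the squared error of every global minimum has the order $\sum_{a_i>0}\min\{a_i^2,\mu^2a_i^{2q-2}\}$ (Theorem \ref{thm-each}).

\item For $q<1$ and $L<\infty$, a bound of the same kind as in (ii) holds for noisy data and arbitrary $\bar x$. The role of the group sparsity in the GREC is taken over by $\sum_i\min\{1,a_i/\tau\}$ (Theorem \ref{thm-noise}).
\end{enumerate}
As in \eqref{Hu}, the upper bounds concern global minima or the level set. We do not address how to compute such points.

\subsection{The organization of the paper}
Section 2 proves the upper bounds for noiseless data, and section 3 proves the lower bounds. Noisy data and non-sparse signals are the subject of section 4.

\section{Global recovery bounds}
In this section we prove the upper bounds in (i) and (ii). We start from two inequalities for the $\ell_{p,q}$ norm and then derive from the GREC an estimate on which the later bounds rest.

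From now on, subscripts of vectors refer to groups. For $\cJ\subseteq\{1,\dots,r\}$, the vector $x_\cJ\in\R^n$ agrees with $x$ on the groups in $\cJ$ and vanishes elsewhere, and $x_i:=x_{\{i\}}$. The support of $x$ is $\{i:x_i\ne0\}$. We assume $\bar x\ne0$ and denote its support by $\cS$. We abbreviate
\[
R(x):=\|x\|_{p,q}^q,\qquad \|x\|:=\|x\|_{p,2},\qquad a_i:=\|\bar x_i\|_p .
\]
The function $R$ is subadditive, and H\"older's inequality gives
\begin{equation}\label{holder}
R(x_\cJ)\le S^{1-q/2}\|x_\cJ\|^q\qquad\text{if }|\cJ|\le S .
\end{equation}
Finally, $\cJ(x;S)$ denotes the set of the $S$ indices in $\cJ^c$ with the largest values of $\|x_i\|_p$, or all of $\cJ^c$ if $|\cJ^c|<S$.

\subsection{Inequalities for the $\ell_{p,q}$ norm}
The first lemma measures how much penalty one group can save.

\begin{lemma}\label{lem-scalar}
Let $u,v$ be vectors with $a:=\|u\|_p>0$ and $t:=\|v\|_p$, and let $0\le\theta\le1$. Then
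\begin{enumerate}[{\rm (i)}]
\item $a^q-\|u+v\|_p^q\le a^{q-1}t$;
\item $\|u+\theta v\|_p^q-\|u+v\|_p^q\le q(1-\theta)a^{q-1}t+(1-\theta)^qa^{q-2}t^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By homogeneity we may take $a=1$. Put $y:=\|u+v\|_p\ge\max\{1-t,0\}$. Then $y^q\ge1-t$, which is (i).

The left side of (ii) is at most $(y+(1-\theta)t)^q-y^q$. If $t\ge1$, this is at most $(1-\theta)^qt^q\le(1-\theta)^qt^2$. Let $t<1$. The last difference is nonincreasing in $y$, so it is at most $f(t):=(1-\theta t)^q-(1-t)^q$. On $[0,1]$ we have $(1-t)^q=1-\sum_{k\ge1}\beta_kt^k$ with $\beta_1=q$ and all $\beta_k\ge0$. Hence
\[
f(t)=\sum_{k\ge1}\beta_k(1-\theta^k)t^k\le q(1-\theta)t+f(1)t^2=q(1-\theta)t+(1-\theta)^qt^2.\qedhere
\]
\end{proof}

The second lemma is a group form of a known estimate for best $S$-term approximation \cite[Theorem 2.5]{FR}. The factor $q$ in it is needed for the constant $c_q$.

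\begin{lemma}\label{lem-tail}
Let $h\in\R^n$, $\cN:=\cJ\cup\cJ(h;S)$ and $M:=R(h_{\cJ^c})$. Then
$\|h_{\cN^c}\|^2\le\frac q4\,M\,(M/S)^{(2-q)/q}$.
\end{lemma}
\begin{proof}
We may assume $h_{\cN^c}\ne0$. Let $u$ be the least value of $\|h_i\|_p$ over $i\in\cJ(h;S)$. Put $y:=Su^q/M\in[0,1]$ and $k:=(2-q)/q\ge1$. Then
\[
\|h_{\cN^c}\|^2\le u^{2-q}R(h_{\cN^c})\le u^{2-q}(M-Su^q)=M(M/S)^k\,y^k(1-y).
\]
The maximum of $y^k(1-y)$ is $\frac1{k+1}(1+\frac1k)^{-k}$. It is at most $q/4$, because $k+1=2/q$ and $(1+\frac1k)^k\ge2$.
\end{proof}

\subsection{The group restricted eigenvalue condition}
\begin{definition}\label{def-GREC}
Let $S\ge1$ be an integer and $\gamma\ge1$. The matrix $A$ satisfies ${\rm GREC}_\gamma(S)$ with modulus $\phi>0$ if
\[
\|Ah\|_2\ge\phi\,\|h_{\cJ\cup\cJ(h;S)}\|\qquad\text{whenever }|\cJ|\le S\text{ and }R(h_{\cJ^c})\le\gamma R(h_\cJ).
\]
\end{definition}
For $\gamma=1$ this is the $(p,q)$-GREC$(S,S)$ of \cite{Hu}, and the largest modulus is the number denoted there by $\phi_{p,q}(S,S)$. The parameter $\gamma$ is taken from \cite{Li} and will be used only in section 4. In the rest of this section we work under the hypothesis of \eqref{Hu}:
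\begin{equation}\label{H}
b=A\bar x,\qquad|\cS|\le S,\qquad A\text{ satisfies }{\rm GREC}_1(S)\text{ with modulus }\phi. \tag{H}
\end{equation}
Recall that $\mu=\lambda/\phi^2=\rho^{2-q}$. The oracle inequality of \cite{Hu} bounds the quantity
\[
D(x):=\|A(x-\bar x)\|_2^2+\lambda R(x_{\cS^c})=F(x)-\lambda R(x_\cS).
\]
The next proposition shows that $D(x)$ controls the whole error without any loss in the constant.

\begin{proposition}\label{prop-basic}
Assume \eqref{H}. Let $x\in\lev$ and $h:=x-\bar x$.
\begin{enumerate}[{\rm (i)}]
\item We have $\phi^2\|h\|^2\le\|Ah\|_2^2+\frac q4\lambda R(h_{\cS^c})\le D(x)\le\phi^2S\rho^2$.
\item If $x$ is a global minimum of \eqref{P}, then for $0\le\theta\le1$
\[
(1-\theta^2)\|h\|^2\le\mu\big(R(\bar x+\theta h_\cS)-R(\bar x+h_\cS)\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Put $M:=R(h_{\cS^c})$ and $\cN:=\cS\cup\cS(h;S)$.

(i) From $F(x)\le F(\bar x)$, subadditivity and \eqref{holder}, we get
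\begin{equation}\label{basic}
\|Ah\|_2^2+\lambda M=D(x)\le\lambda\big(R(\bar x)-R(x_\cS)\big)\le\lambda R(h_\cS)\le\lambda S^{1-q/2}\|h_\cS\|^q .
\end{equation}
In particular $M\le R(h_\cS)$, so the GREC yields $\phi\|h_\cS\|\le\phi\|h_\cN\|\le\|Ah\|_2$. Together with \eqref{basic}, this gives $\|h_\cS\|\le\sqrt S\rho$. Using \eqref{basic} again, we obtain $D(x)\le\lambda S\rho^q=\phi^2S\rho^2$ and $M\le S\rho^q$. Lemma \ref{lem-tail} now shows that $\|h_{\cN^c}\|^2\le\frac q4\mu M$. Adding this to $\|h_\cN\|^2\le\|Ah\|_2^2/\phi^2$ proves (i).

(ii) The inequality $F(x)\le F(\bar x+\theta h)$ says that
\[
(1-\theta^2)\|Ah\|_2^2+(1-\theta^q)\lambda M\le\lambda\big(R(\bar x+\theta h_\cS)-R(\bar x+h_\cS)\big).
\]
Concavity of $s\mapsto s^{q/2}$ gives $1-\theta^q\ge\frac q2(1-\theta^2)$. By (i), the left side is therefore at least $(1-\theta^2)\phi^2\|h\|^2$.
\end{proof}

\subsection{Best constants}
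Let
\[
\kappa_q:=\inf_{0\le\theta<1}\frac{(1-\theta)^q}{1-\theta^2}.
\]
Then $\kappa_1=1/2$. For $q<1$, logarithmic differentiation shows that the infimum is attained only at $\theta=q/(2-q)$, so that $\kappa_q=(1-q/2)^{2-q}(1-q)^{q-1}<1$. The constant in \eqref{cq} is $c_q=\kappa_q^{2/(2-q)}$.

\begin{theorem}\label{thm-const}
Assume \eqref{H}. Every $x\in\lev$ and every global minimum $x^*$ of \eqref{P} satisfy
\[
\|x-\bar x\|^2\le S\Big(\frac{\lambda}{\phi^2}\Big)^{\frac2{2-q}},\qquad
\|x^*-\bar x\|^2\le c_q\,S\Big(\frac{\lambda}{\phi^2}\Big)^{\frac2{2-q}} .
\]
\end{theorem}
\begin{proof}
The first bound is contained in Proposition \ref{prop-basic}(i). Let $h:=x^*-\bar x$. By Proposition \ref{prop-basic}(ii), subadditivity and \eqref{holder},
\[
(1-\theta^2)\|h\|^2\le\mu(1-\theta)^qR(h_\cS)\le\mu(1-\theta)^qS^{1-q/2}\|h\|^q\qquad(0\le\theta<1).
\]
Hence $\|h\|^{2-q}\le\kappa_q\mu S^{1-q/2}$, which is the second bound.
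\end{proof}

The following example shows that both bounds are attained for all $q$, $S$, $\lambda$ and $\phi$. The threshold that appears in it is the familiar one for diagonal problems; see, e.g., \cite{Lo}.

\begin{example}[Orthogonal matrices]\label{ex-orth}
Let $p=2$, $A=\phi I$ and $b=A\bar x$. If $\bar x$ has exactly $S$ nonzero groups, each of norm $\rho$, then $F(0)=F(\bar x)$. The point $x=0$ thus attains the first bound.

The problem separates over the groups. Each group of a global minimum has the form $x_i^*=(1-\theta)\bar x_i$ with $\theta\in[0,1]$, since projection onto the segment $[0,\bar x_i]$ decreases the distances to both of its ends. The cost of this group is $\phi^2\theta^2a_i^2+\lambda(1-\theta)^qa_i^q$, and $\theta=1$ minimizes it if and only if $a_i^{2-q}\le\kappa_q\mu$. If all $S$ nonzero groups have norm $\sqrt{c_q}\,\rho$, then $x^*=0$ is therefore a global minimum, and it attains the second bound.

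For an arbitrary signal and $x_i^*\ne0$, stationarity gives $\|x^*_i-\bar x_i\|_2=\frac q2\mu\|x_i^*\|_2^{q-1}\ge\frac q2\mu a_i^{q-1}$. Hence every global minimum satisfies
\begin{equation}\label{orth}
\|x^*-\bar x\|^2\ge\frac{q^2}4\sum_{i\in\cS}\min\{a_i^2,\mu^2a_i^{2q-2}\}.
\end{equation}
\end{example}

\subsection{Recovery bound for each signal}
We call $L\le\infty$ a \emph{block bound} of $A$ if
\[
\|Ax_i\|_2\le L\|x_i\|_p\qquad\text{for all }x\text{ and }i .
\]
Every matrix has the block bound $L=\infty$. The GREC forces $L\ge\phi$, so $\tau=(\lambda/L^2)^{1/(2-q)}$ lies in $[0,\rho]$. We split the support into the strong groups $\cH:=\{i:a_i\ge\rho\}$ and the weak groups $\cW:=\cS\setminus\cH$, and we put
\begin{equation}\label{BT}
\begin{aligned}
B&:=\mu^2\sum_{i\in\cH}a_i^{2q-2},&\qquad T&:=\mu\sum_{i\in\cW}a_i\max\{a_i,\tau\}^{q-1},\\
V&:=\sum_{i\in\cW}a_i^2,& W&:=\min\Big\{T,\ \frac{L^2}{\phi^2}\Big(\sum_{i\in\cW}a_i\Big)^2\Big\},
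\end{aligned}
\end{equation}
with $W:=T$ if $L=\infty$. Then $E_L=B+W$, and
\[
B+V=\sum_{i\in\cS}\min\{a_i^2,\mu^2a_i^{2q-2}\}\ \le\ E_L\ \le\ E_\infty=\sum_{i\in\cS}\min\{\mu a_i^q,\mu^2a_i^{2q-2}\}\ \le\ |\cS|\rho^2 .
\]
Lemma \ref{lem-scalar}(i) and the Cauchy--Schwarz inequality give, as in \cite{HMXZ},
\begin{equation}\label{strong}
\lambda\big(R(\bar x_\cH)-R(x_\cH)\big)\le\phi^2\sqrt B\,\|x_\cH-\bar x_\cH\|\qquad\text{for all }x .
\end{equation}

Very small groups carry a disproportionate penalty, so $\bar x$ is a poor point with which to compare a global minimum. The next lemma supplies a better one. It uses Maurey's random sparsification \cite{Pi}, which also underlies the oracle inequalities in \cite{RT}.

\begin{lemma}\label{lem-round}
Let $\phi\le L<\infty$ be a block bound of $A$. Define a random vector $z$ with independent groups as follows. If $0<a_i<\tau$, let $z_i=(\tau/a_i)\bar x_i$ with probability $a_i/\tau$ and $z_i=0$ otherwise. For all other $i$, let $z_i=\bar x_i$. Then $z=\bar x_\cH+z_\cW$, every nonzero group of $z$ has norm at least $\tau$, and
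\[
\lambda\,\Ex R(z_\cW)=\phi^2T,\qquad \Ex\|A(z-\bar x)\|_2^2\le L^2\tau\sum_{a_i<\tau}a_i\le\phi^2T,\qquad\Ex\|z-\bar x\|^2\le T .
\]
\end{lemma}
\begin{proof}
The first two claims follow from the construction, since $\tau\le\rho$. For $0<a_i<\tau$ we have $\Ex z_i=\bar x_i$, $\Ex\|z_i\|_p^q=a_i\tau^{q-1}$ and $\Ex\|z_i-\bar x_i\|_p^2=\tau a_i-a_i^2$. The vectors $A(z_i-\bar x_i)$ are independent and centered, so their second moments add. The estimates now follow from $L^2\tau=\lambda\tau^{q-1}$ and $L\ge\phi$.
\end{proof}

We can now prove the upper half of \eqref{main}. Since it is proved for $D$, it also sharpens the oracle inequality of \cite{Hu} in its dependence on the signal.

\begin{theorem}\label{thm-upper}
Assume \eqref{H}, and let $L\le\infty$ be a block bound of $A$.
\begin{enumerate}[{\rm (i)}]
\item Every $x\in\lev$ satisfies $\|x-\bar x\|^2\le D(x)/\phi^2\le2E_\infty$.
\item Every global minimum $x^*$ satisfies $\|x^*-\bar x\|^2\le D(x^*)/\phi^2\le B+4W\le4E_L$.
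\item If $a_{\min}:=\min_{i\in\cS}a_i>\rho$, then every global minimum $x^*$ satisfies
\[
\|x^*-\bar x\|\le\frac{1}{1-\rho/a_{\min}}\cdot\frac{q\lambda}{2\phi^2}\Big(\sum_{i\in\cS}a_i^{2q-2}\Big)^{1/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $x\in\lev$ satisfies $F(x)\le\lambda R(\bar x_\cH)+\phi^2\Delta$ for some $\Delta\ge0$. Put $y:=\sqrt{D(x)}/\phi$, so that $\|x-\bar x\|\le y$ by Proposition \ref{prop-basic}(i). Since $D(x)\le F(x)-\lambda R(x_\cH)$, inequality \eqref{strong} gives $y^2\le\sqrt B\,y+\Delta\le\frac12B+\frac12y^2+\Delta$. Thus
\begin{equation}\label{Delta}
\|x-\bar x\|^2\le D(x)/\phi^2\le B+2\Delta .
\end{equation}

(i) As $F(x)\le\lambda R(\bar x)$, we may take $\Delta=\mu\sum_{i\in\cW}a_i^q$.

(ii) If $L=\infty$, the choice in (i) is $\Delta=W$. If $L<\infty$, then Lemma \ref{lem-round} and the triangle inequality give, respectively,
\[
F(x^*)\le\Ex F(z)\le\lambda R(\bar x_\cH)+2\phi^2T,\qquad F(x^*)\le F(\bar x_\cH)\le\lambda R(\bar x_\cH)+L^2\Big(\sum_{i\in\cW}a_i\Big)^2 .
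\]
So we may take $\Delta=2W$.

(iii) Here $\cH=\cS$. Put $h:=x^*-\bar x$ and $\eta:=\rho/a_{\min}$, so that $\mu a_{\min}^{q-2}=\eta^{2-q}$. Proposition \ref{prop-basic}(ii) and Lemma \ref{lem-scalar}(ii), with $\theta=1-\eta$, yield
\[
\eta(2-\eta)\|h\|^2\le q\eta\sqrt B\,\|h\|+\eta^2\|h\|^2 .
\]
Hence $2(1-\eta)\|h\|\le q\sqrt B$.
\end{proof}

By part (i), the squared error is at most $2\lambda^2\phi^{-4}\sum_{i\in\cS}a_i^{2q-2}$. Under \eqref{H}, the order $\lambda^2$ of the local bound \cite[Theorem 2.2]{Hu} therefore holds on the entire level set, for every $\lambda>0$, and with zero entries allowed in the nonzero groups. By \eqref{orth}, the leading constant $q/2$ in part (iii) is the best possible.

\section{Lower bounds on the recovery error}
This section shows that Theorem \ref{thm-upper} has the right order. We first treat the worst matrix for a given signal, and then a given matrix.

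\subsection{The worst matrix for a given signal}
An orthogonal matrix produces only the error $B+V$. To produce $W$, we will tie the weak groups to one strong group. The following lemma arranges them into clusters for this purpose.

\begin{lemma}\label{lem-cluster}
Let $\lambda=\phi=1$. There is a partition of $\cW$ into clusters $\cC$ such that the numbers $s_\cC:=\sum_{i\in\cC}a_i$ and $\pi_\cC:=\min\{s_\cC^q,L^2s_\cC^2\}$ satisfy $W\le3\sum_\cC\pi_\cC$.
\end{lemma}
\begin{proof}
Let each $i\in\cW$ with $a_i\ge\tau$ form its own cluster. Collect the other indices one at a time, and close a cluster as soon as its sum reaches $\tau$. Such a cluster has $\tau\le s_\cC<2\tau$. At most one cluster, with sum below $\tau$, is left open.

If $s_\cC\ge\tau$, then $\pi_\cC=s_\cC^q\ge\tau^q$, and the cluster contributes at most $2\pi_\cC$ to $T$. The open cluster contributes less than $\tau^q$. Hence $T\le3\sum_\cC\pi_\cC$ if some cluster has $s_\cC\ge\tau$. Otherwise $\cW$ is empty or is the open cluster, and in the latter case $\pi_\cW=L^2s_\cW^2\ge W$.
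\end{proof}

\begin{theorem}\label{thm-lower}
Let $p=2$, $\lambda>0$, $\phi>0$ and $\sqrt2\phi\le L\le\infty$. Let $\bar x$ be any signal with $\max_ia_i\ge\rho$. Then there is a matrix $A$ with block bound $L$ and with $\|Ah\|_2\ge\phi\|h\|$ for all $h$ such that, for $b=A\bar x$, every global minimum $x^*$ of \eqref{P} satisfies
\[
\|x^*-\bar x\|^2\ge\frac{q^2}{300}\,E_L .
\]
In particular, $A$ satisfies the GREC of every order with modulus $\phi$.
\end{theorem}
\begin{proof}
After dividing $x$ and $\bar x$ by $\rho$, $A$ and $L$ by $\phi$, and $F$ by $\phi^2\rho^2=\lambda\rho^q$, we may assume that $\lambda=\phi=\rho=1$. We also assume that $1\in\cH$. Take the clusters of Lemma \ref{lem-cluster} and define $u\ge0$ by $2u^2=\sum_\cC\pi_\cC$. Then $W\le6u^2$.

If $B+V\ge u^2/12$, then $E_L\le73(B+V)$, and $A=I$ has the required property by \eqref{orth}. We may therefore assume that
\begin{equation}\label{case}
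B+V<u^2/12 .
\end{equation}
The remaining argument has three steps.

(a) \emph{The matrix.} For $i\in\cS$ put $\xi_i(h):=\langle\bar x_i,h\rangle/a_i$, so that $|\xi_i(h)|\le\|h_i\|_2$. Let $A$ be the identity matrix with one extra row for each cluster, chosen so that
\[
\|Ah\|_2^2=\|h\|^2+Q(h),\qquad Q(h):=\frac12\sum_\cC\pi_\cC\Big(\frac1{s_\cC}\sum_{i\in\cC}\xi_i(h)+\frac{\xi_1(h)}u\Big)^2 .
\]
The squared norm of the $i$-th block is $1+\pi_\cC/(2s_\cC^2)\le1+L^2/2$ if $i\in\cC$, it is $2$ if $i=1$, and it is $1$ otherwise. As $L^2\ge2$, the number $L$ is a block bound.

(b) \emph{A point close to $\bar x$ pays for every cluster.} Let $h:=x-\bar x$ satisfy $\|h\|\le u/6$. Put $\eta:=\xi_1(h)/u$, so that $|\eta|\le1/6$. For a cluster $\cC$ let $y:=s_\cC^{-1}\sum_{i\in\cC}\xi_i(x)$. By subadditivity, $R(x_\cC)\ge s_\cC^q|y|^q\ge\pi_\cC|y|^q$. The cluster thus contributes at least
\[
\pi_\cC\Big(\frac12(y-1+\eta)^2+|y|^q\Big)
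\]
to $Q(h)+R(x_\cW)$. The bracket is at least $25/72$. This is clear if $|y|\ge5/6$, and otherwise the bracket is at least $\frac12(\frac56-|y|)^2+|y|\ge\frac{25}{72}$. Summing over the clusters gives
\begin{equation}\label{pay}
Q(h)+R(x_\cW)\ge\frac{25}{36}u^2 .
\end{equation}

(c) \emph{Such a point is not a global minimum.} Define $x'$ by $x'_\cW:=0$, $x_1':=(1+\frac u{2a_1})\bar x_1$ and $x_i':=x_i$ for all other $i$. For $h':=x'-\bar x$ we have
\[
Q(h')=\frac{u^2}4,\qquad\|h'\|^2-\|h\|^2\le V+\frac{u^2}4 .
\]
Concavity gives $R(x_1')-a_1^q\le a_1^{q-1}u/2$, and Lemma \ref{lem-scalar}(i) gives $a_1^q-R(x_1)\le a_1^{q-1}u/6$. Since $a_1^{q-1}\le\sqrt B$, it follows that
\[
R(x_1')-R(x_1)\le\frac23u\sqrt B\le\frac{u^2}9+B .
\]
Combining these estimates with \eqref{pay} and \eqref{case}, we obtain
\[
F(x')-F(x)\le B+V+\Big(\frac14+\frac14+\frac19-\frac{25}{36}\Big)u^2=B+V-\frac{u^2}{12}<0 .
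\]

Consequently every global minimum has $\|x^*-\bar x\|^2>u^2/36$. Since $E_L\le u^2/12+6u^2$, this is at least $E_L/219$.
\end{proof}

\begin{remark}\label{rem-p}
For $L=\infty$, these constructions extend to every $p\in[1,2]$. For each $i$, choose a vector $v^i$ in the $i$-th group with $\|v^i\|_p=1$ and $\bar x_i=a_iv^i$. Choose also a linear functional $\xi_i$ with $\xi_i(v^i)=1$ and $|\xi_i(x)|\le\|x_i\|_p$. Let $\xi:=(\xi_1,\dots,\xi_r)$ and $Px:=\sum_i\xi_i(x)v^i$. Let $\tilde A$ be the matrix of Theorem \ref{thm-lower} for groups of size one, the signal $(a_1,\dots,a_r)$ and a modulus $\phi'>\phi$. Put
\[
Ax:=\big(\tilde A\xi(x),\ \Lambda(x-Px)\big).
\]
As $\|x\|\le\|\xi(x)\|_2+\|x-Px\|$, we have $\|Ax\|_2\ge\phi\|x\|$ for all $x$ once $\Lambda$ is large. Moreover $F(Px)<F(x)$ unless $x=Px$, and on the range of $P$ the problem and the error coincide with those for $\tilde A$. Since $E_\infty$ is continuous in $\phi$, letting $\phi'\downarrow\phi$ proves the lower bound in \eqref{main}. With $\tilde A=\phi'I$, the same reduction shows that the constants in Theorem \ref{thm-const} are the best possible for every $p$.
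\end{remark}

Theorem \ref{thm-upper}(ii), Theorem \ref{thm-lower} and Remark \ref{rem-p} together establish \eqref{main}. By Theorem \ref{thm-upper}(iii), the factor $q^2$ on its left side cannot be removed.

\subsection{A given matrix}
An upper bound for $A$ on the support of $\bar x$ limits the coupling used above. The error then has the same order as for an orthogonal matrix.

\begin{theorem}\label{thm-each}
Assume \eqref{H}, and suppose that $\|Av_\cS\|_2\le U\|v_\cS\|$ for all $v$. Then every global minimum $x^*$ satisfies
\[
\frac{q^2}{20}\Big(\frac\phi U\Big)^4(B+V)\le\|x^*-\bar x\|^2\le B+2\Big(\frac U\phi\Big)^2V .
\]
The lower bound holds for every local minimum as well.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{Delta}, because $F(x^*)\le F(\bar x_\cH)\le\lambda R(\bar x_\cH)+U^2V$.

Let $x^*$ be a local minimum and $h:=x^*-\bar x$. Differentiating $F(x^*+tx_i^*)$ at $t=0$ gives
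\begin{equation}\label{radial}
2\langle Ax^*-b,Ax_i^*\rangle=-\lambda q\|x_i^*\|_p^q\qquad(i=1,\dots,r).
\end{equation}
Summing over $i\notin\cS$, we get $\langle Ah,Ah_{\cS^c}\rangle\le0$. Hence $\|Ah\|_2^2\le\langle Ah,Ah_\cS\rangle$, and so $\|Ah\|_2\le U\|h\|$. Let $v$ be the sum of the vectors $\|x_i^*\|_p^{q-2}x_i^*$ over those $i\in\cS$ with $x_i^*\ne0$. By \eqref{radial},
\[
\lambda q\|v\|^2=-2\langle Ah,Av\rangle\le2U^2\|h\|\|v\| ,
\]
that is, $\nu\|v\|\le\|h\|$ with $\nu:=q\lambda/(2U^2)$. For each $i\in\cS$, either $\|h_i\|_p\ge a_i$ or $0<\|x_i^*\|_p<2a_i$. In the second case $\|v_i\|_p^2=\|x_i^*\|_p^{2q-2}\ge a_i^{2q-2}/4$. Therefore
\[
\sum_{i\in\cS}\min\{a_i^2,\nu^2a_i^{2q-2}\}\le\|h\|^2+4\nu^2\|v\|^2\le5\|h\|^2 .
\]
The GREC forces $U\ge\phi$, so $\nu/\mu=\frac q2(\phi/U)^2\le1$. The left side is thus at least $(\nu/\mu)^2(B+V)$.
\end{proof}

In particular, for any fixed $A$ and $\bar x$ satisfying \eqref{H}, the squared error of the global minima has the exact order $\lambda^2$ as $\lambda\to0$. The next example compares the bounds at a fixed $\lambda$.

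\begin{example}
Let $p=2$, $q=2/3$ and $\lambda=\phi=1$. Let $\bar x$ have one group of norm $1$ and $S-1$ groups of norm $S^{-1/2}$, with $S$ large. The bound \eqref{Hu} equals $2S^{11/8}$, and the best bound that depends only on the group sparsity is $c_qS$. By \eqref{main}, the worst squared error of a global minimum has the order $S^{2/3}$ under the GREC alone, and the order $S^{1/2}$ under the additional block bound $L=\sqrt2$. By Theorem \ref{thm-each}, it has the order $1$ when $U$ is bounded.
\end{example}

\section{Noisy data and non-sparse signals}
In this section $b=A\bar x+e$, and no sparsity of $\bar x$ is assumed. We let $q<1$, fix a block bound $L<\infty$, and keep the notation \eqref{BT}. Put
\[
\omega:=(1-q)\lambda\tau^q=(1-q)L^2\tau^2,\qquad k_0:=|\{i:a_i\ge\tau\}|,\qquad k_1:=\sum_{a_i<\tau}\frac{a_i}\tau .
\]
The sum $k_0+k_1=\sum_i\min\{1,a_i/\tau\}$ is a group version of the capped-$\ell_1$ sparsity discussed in \cite{ZZ}. Since $\tau\le\rho$,
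\begin{equation}\label{capped}
B+T\le(k_0+k_1)\rho^2 .
\end{equation}
We write $\Pi_\cJ$ for the orthogonal projection onto $\{Ax_\cJ:x\in\R^n\}$.

\subsection{Recovery bound at the effective sparsity level}
The nonzero groups of a global minimum cannot be small. Estimates of this type are known from \cite{CXY,FYW}; we include the short proof.

\begin{lemma}\label{lem-gap}
If $x^*$ is a global minimum of \eqref{P} and $x_i^*\ne0$, then $\lambda\|x_i^*\|_p^q\ge\omega$.
\end{lemma}
\begin{proof}
Put $s:=\|x_i^*\|_p$. Identity \eqref{radial} holds for any $b$, and it gives
\[
0\le F(x^*-x_i^*)-F(x^*)=\|Ax_i^*\|_2^2-(1-q)\lambda s^q\le L^2s^2-(1-q)\lambda s^q .
\]
Hence $s^q\ge(1-q)^{q/(2-q)}\tau^q\ge(1-q)\tau^q$.
\end{proof}

The error $x^*-\bar x$ need no longer lie in the cone of the GREC. We use Lemma \ref{lem-gap} to show that $x^*-z$ does, where $z$ is a suitable rounding of $\bar x$.

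\begin{theorem}\label{thm-noise}
Let $1\le\gamma\le2^q$, and let $A$ satisfy ${\rm GREC}_\gamma(S)$ with modulus $\phi$. Suppose that, for some $\varepsilon\ge0$,
\begin{equation}\label{noise}
\|\Pi_{\cH\cup\cI}\,e\|_2^2\le\varepsilon^2+\frac14\Big(1-\frac1\gamma\Big)\omega|\cI|\qquad\text{for all }\cI\subseteq\{1,\dots,r\},
\end{equation}
and that
\begin{equation}\label{order}
S\ge\gamma k_0+\frac{12k_1}{1-q}+\frac{4\varepsilon^2}\omega .
\end{equation}
Then every global minimum $x^*$ of \eqref{P} satisfies
\[
\|x^*-\bar x\|^2\le32B+180T+64\,\varepsilon^2/\phi^2 .
\]
\end{theorem}
\begin{proof}
(a) \emph{Choice of $z$.} Let $z$ be the random vector of Lemma \ref{lem-round}, let $\cZ\supseteq\cH$ be its support, and put $d:=A(\bar x-z)$. Consider the nonnegative random variables
\[
X_1:=\gamma(|\cZ|-k_0)+\frac{4\|d\|_2^2}\omega,\qquad X_2:=\frac{64\|d\|_2^2+24\lambda R(z_\cW)}{\phi^2}+2\|z-\bar x\|^2 .
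\]
We have $\Ex|\cZ|=k_0+k_1$ and $\Ex\|d\|_2^2\le L^2\tau^2k_1$, so $\Ex X_1\le6k_1/(1-q)$. Lemma \ref{lem-round} also gives $\Ex X_2\le90T$. A nonnegative random variable exceeds twice its mean with probability less than $1/2$. We may therefore fix a realization with $X_1\le12k_1/(1-q)$ and $X_2\le180T$.

(b) \emph{The basic inequality.} Put $g:=x^*-z$, and let $\cK$ be the support of $g_{\cZ^c}=x^*_{\cZ^c}$. From $F(x^*)\le F(z)$ we get
\[
\|Ag\|_2^2+\lambda R(x^*)-\lambda R(z)\le2\langle Ag,d+e\rangle\le\tfrac12\|Ag\|_2^2+4\|d\|_2^2+4\|\Pi_{\cZ\cup\cK}\,e\|_2^2 .
\]
Apply \eqref{noise} with $\cI=(\cZ\setminus\cH)\cup\cK$, and note that $\omega|\cK|\le\lambda R(g_{\cZ^c})$ by Lemma \ref{lem-gap}. This yields
\begin{equation}\label{basic2}
\tfrac12\|Ag\|_2^2+\frac\lambda\gamma R(g_{\cZ^c})\le Y+\lambda\big(R(z)-R(x^*_\cZ)\big)\le Y+\lambda R(g_\cZ),
\end{equation}
where $Y:=4\|d\|_2^2+4\varepsilon^2+(1-1/\gamma)\,\omega\,|\cZ\setminus\cH|$.

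(c) \emph{The vector $g$ lies in the cone.} As $2-1/\gamma\le\gamma$, condition \eqref{order} gives
\[
|\cZ|+Y/\omega\le\gamma k_0+X_1+4\varepsilon^2/\omega\le S .
\]
If $|\cZ\cup\cK|\le S$, let $\cJ:=\cZ\cup\cK$; then $g_{\cJ^c}=0$. Otherwise, form $\cJ$ by adding $S-|\cZ|\ge Y/\omega$ elements of $\cK$ to $\cZ$. Lemma \ref{lem-gap} and \eqref{basic2} then give
\[
\lambda R(g_\cJ)\ge\lambda R(g_\cZ)+Y\ge\frac\lambda\gamma R(g_{\cZ^c})\ge\frac\lambda\gamma R(g_{\cJ^c}).
\]
In both cases the GREC applies to $g$ and $\cJ$. Put $\cN:=\cJ\cup\cJ(g;S)$. Lemma \ref{lem-tail} and \eqref{holder} show that $\|g_{\cN^c}\|^2\le\frac q4\gamma^{2/q}\|g_\cJ\|^2\le\|g_\cN\|^2$. Hence $\phi^2\|g\|^2\le2\|Ag\|_2^2$.

(d) \emph{The error.} By \eqref{strong}, we have $\lambda(R(z)-R(x_\cZ^*))\le\phi^2\sqrt B\|g\|+\lambda R(z_\cW)$. The last term of $Y$ is at most $\frac12\lambda R(z_\cW)$, since $\gamma\le2$ and the nonzero groups of $z$ have norm at least $\tau$. Thus \eqref{basic2} and step (c) imply
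\[
\tfrac14\|g\|^2\le\sqrt B\|g\|+\big(4\|d\|_2^2+4\varepsilon^2+\tfrac32\lambda R(z_\cW)\big)/\phi^2 .
\]
Using $\sqrt B\|g\|\le\frac18\|g\|^2+2B$, we conclude that
\[
\|x^*-\bar x\|^2\le2\|g\|^2+2\|z-\bar x\|^2\le32B+64\varepsilon^2/\phi^2+X_2 .\qedhere
\]
\end{proof}

\subsection{Bounded and Gaussian noise}
Condition \eqref{noise} always holds with $\gamma=1$ and $\varepsilon=\|e\|_2$. The GREC of \cite{Hu} thus suffices for stable recovery of approximately sparse signals.

\begin{corollary}\label{cor-bounded}
Let $A$ satisfy ${\rm GREC}_1(S)$ with modulus $\phi$, and let $k$ be an integer with $1\le k\le(1-q)S/28$. Let $\zeta_k$ be the sum of all but the $k$ largest $a_i$. Suppose that $\zeta_k+\|e\|_2>0$, and choose $\lambda$ so that $\tau=\max\{\zeta_k/k,\ \|e\|_2/(L\sqrt k)\}$. Then every global minimum satisfies
\[
\|x^*-\bar x\|\le21\Big(\frac L\phi\Big)^{\frac2{2-q}}\max\Big\{\frac{\zeta_k}{\sqrt k},\ \frac{\|e\|_2}L\Big\}.
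\]
\end{corollary}
\begin{proof}
We have $k_0+k_1\le k+\zeta_k/\tau\le2k$ and $\|e\|_2^2\le kL^2\tau^2$. Hence \eqref{order} holds with $\varepsilon=\|e\|_2$. Also $L^2\tau^2=\lambda\tau^q\le\phi^2\rho^2$. Theorem \ref{thm-noise} and \eqref{capped} now give $\|x^*-\bar x\|^2\le424k\rho^2$, and $\rho=(L/\phi)^{2/(2-q)}\tau$.
\end{proof}

The known bounds for constrained $\ell_q$ minimization \cite{FL,SY} assume a restricted isometry property and measure the tail of the signal in $\ell_q$. Corollary \ref{cor-bounded} measures it in $\ell_1$ and bounds $A$ from above only on single blocks. On the other hand, its choice of $\lambda$ depends on the size of the tail.

For Gaussian noise we use a cone with $\gamma>1$, as in \cite{Li}. Let $n_{\max}:=\max_i|\mathcal G_i|$ and $n_\cH:=\sum_{i\in\cH}|\mathcal G_i|$.

\begin{corollary}\label{cor-gauss}
Let $e\sim N(0,\sigma^2I)$, $3/r\le\delta<1$ and $1<\gamma\le2^q$. Let $A$ satisfy ${\rm GREC}_\gamma(S)$ with modulus $\phi$, and suppose that
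\[
\Big(1-\frac1\gamma\Big)\omega\ge4\sigma^2(2n_{\max}+3\log r),\qquad S\ge(2\gamma-1)k_0+\frac{12k_1}{1-q}+1 .
\]
Then, with probability at least $1-\delta$, every global minimum satisfies
\[
\|x^*-\bar x\|^2\le32B+180T+\frac{64\sigma^2}{\phi^2}\Big(2n_\cH+3\log\frac3\delta\Big).
\]
\end{corollary}
\begin{proof}
By \cite[Lemma 1]{LM}, a $\chi^2$ variable with $j$ degrees of freedom exceeds $j+2\sqrt{jt}+2t$, and hence $2j+3t$, with probability at most $\exp(-t)$. Apply this to $\|\Pi_{\cH\cup\cI}e\|_2^2/\sigma^2$, for which $j\le n_\cH+n_{\max}|\cI|$, with $t=\log(3/\delta)+|\cI|\log r$. Since $\sum_\cI r^{-|\cI|}=(1+1/r)^r<3$, condition \eqref{noise} holds with probability at least $1-\delta$ for $\varepsilon^2:=\sigma^2(2n_\cH+3\log(3/\delta))$. As $|\cH|\le k_0$ and $3/\delta\le r$, we have $4\varepsilon^2/\omega\le(1-1/\gamma)(k_0+1)\le(\gamma-1)k_0+1$. So \eqref{order} holds, and Theorem \ref{thm-noise} applies.
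\end{proof}

By \eqref{capped} and the last estimate for $\varepsilon^2$, the bound in Corollary \ref{cor-gauss} is $O((k_0+k_1+1)\rho^2)$. It therefore contains the order $\lambda^{2/(2-q)}|\cS|$ of \cite{Li}, at the price of a constant factor in the order of the GREC. It is smaller when most groups are far above or far below the threshold. For instance, take groups of size one, $\phi^2\asymp L^2\asymp m$, fixed $q$ and $\gamma$, and the least admissible $\lambda$. Then $\rho^2\asymp\sigma^2(\log n)/m$. If all nonzero entries of $\bar x$ have modulus at least $\rho(\log n)^{1/(2-2q)}$, the bound is $O(\sigma^2(|\cS|+\log(1/\delta))/m)$. This is the order achieved by least squares on the true support.

\end{document}
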